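# The Limits of Negligible Influence: Which Axioms Keep Small Coalitions Powerless in Large Elections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small coalition is expected to have little influence on a large election. Xia proved a general form of this principle: under any generalized scoring rule with a fixed number $m$ of alternatives, $B$ out of $n$ semi-random voters can change the winner with probability $O(B/\sqrt n)$. We ask how far this bound extends when the polyhedral structure of those rules is replaced by axioms.

We give three answers for anonymous rules.

1. For fixed $m$, the bound holds for every resolute rule that satisfies participation. When $m=3$, it holds for every resolute monotone rule.
2. For every $m\ge4$ and $\gamma\in[0,1)$, there is a neutral, monotone, homogeneous, Condorcet-consistent and Pareto-efficient rule whose likelihood of coalitional manipulation under Impartial Culture (IC), with lexicographic tie-breaking, is $\Theta(\min\{B/\sqrt n,1\}^\gamma)$.
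3. For every sufficiently large $m$, there is a neutral, monotone, Condorcet-consistent and Pareto-efficient rule under which, for large $n$ and with IC probability at least $1-m^{-1/6}$, *every voter can elect any alternative by changing only her own vote*.

We also prove a dichotomy for a class of monotonicity-type axioms. Such an axiom implies the $O(B/\sqrt n)$ bound if and only if an associated lattice contains all vote changes.

## 1 Introduction

That one ballot hardly matters in a large election is among the oldest convictions in social choice. Xia [1] traces it to Condorcet and Hegel. With two alternatives it follows from axioms alone. An anonymous and monotone rule compares a vote count with a threshold, so under uniformly random votes, $B$ of the $n$ voters can change the outcome with probability $O(B/\sqrt n)$.

With more alternatives, the known proofs rely on how the rule is computed. The line of work begun by Pazner and Wesley [4] and Peleg [5] culminates in [1, Theorem 4], which gives the same bound for all *generalized scoring rules (GSRs)* in a semi-random model. A GSR cuts the space of profiles by finitely many hyperplanes, and a coalition matters only near one of them.

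Some assumption is needed. For example, a rule could choose between alternatives 1 and 2 by the parity of the number of voters who prefer 3 to 4. This rule is neither neutral nor efficient, however, and one might hope that the standard axioms exclude everything like it. This leads to our question:

<p align="center"><b>Which axioms guarantee that a small coalition is unlikely to influence a large election?</b></p>

### 1.1 Our Contributions

All rules in this paper are anonymous, and $m$ is fixed as $n$ grows. Upper bounds hold in the semi-random model of [1], with strictly positive distributions and no contamination.

**Modeling contribution: axioms as vote operations.** Many axioms list, for each alternative $a$, operations on the profile that must preserve a victory of $a$. We formalize a class of these as *support systems* (Definition 1). The class includes monotonicity, positive involvement, negative involvement, and their conjunctions.

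**Technical contribution: a dichotomy.** For each support system, exactly one of the following holds (Theorem 1).

- Every resolute rule that satisfies it obeys the $O(B/\sqrt n)$ bound, with a constant independent of the rule.
- Some neutral rule that satisfies it is manipulable by one voter with probability $\Theta(1)$ under IC.

A lattice condition separates the cases. In particular, monotonicity implies the bound for three alternatives and for no larger number. A separate argument shows that participation implies it for every $m$ (Theorem 2).

**Applications: how badly the bound fails.** We construct two families of rules that are neutral, monotone, Condorcet-consistent and Pareto-efficient.

- **First (Theorem 3),** for each $m\ge4$ and $\gamma\in[0,1)$, one such rule is also homogeneous and has IC likelihood of manipulation $\Theta(\min\{B/\sqrt n,1\}^\gamma)$. So these axioms imply no vanishing bound, and every intermediate exponent occurs.
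- **Second (Theorem 4),** for large $m$ and then large $n$, one such rule lets every voter elect every alternative, with IC probability at least $1-m^{-1/6}$.

For fixed $m$, no neutral and monotone rule makes the last probability tend to 1 as $n\to\infty$ (Proposition 1).

## 2 Preliminaries

Let $[m]$ be the set of $m\ge3$ alternatives and let $q=m!$. A vote is a linear order $R$ on $[m]$. We identify a profile with its *histogram* $x\in\mathbb Z_{\ge0}^q$, whose *size* $|x|\ge1$ is the number of votes. We use the following notation.

- $e_R$ is the histogram of the single vote $R$.
- $\mathbb Z_0^q$ is the lattice of integer vectors with sum zero. It is generated by the *vote changes* $e_{R'}-e_R$.
- $x[a\succ b]$ is the number of voters who prefer $a$ to $b$. The *margin* is $w_{ab}=x[a\succ b]-x[b\succ a]$.
- $\pi_{\rm uni}$ is the uniform distribution on votes, and $y=x-|x|\pi_{\rm uni}$ is the *centered histogram*.

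**Rules and axioms.** A rule $\bar r$ maps each histogram to a nonempty set of *co-winners*. It is *resolute* if this set is always a singleton. We write $r$ for the resolute rule that selects the co-winner of smallest index. As in [1], influence is measured for $r$.

A rule is *neutral* if $\bar r(\sigma x)=\sigma\bar r(x)$ for every permutation $\sigma$ of $[m]$. It is *homogeneous* if $\bar r(kx)=\bar r(x)$ for all integers $k\ge1$. It is *Pareto-efficient* if it never selects an alternative to which all voters prefer the same rival. It is *Condorcet-consistent* if an alternative whose margins are all positive is always the only co-winner. A resolute rule satisfies *participation* [12] if $r(x+e_R)\succeq_R r(x)$ for all $x$ and $R$.

**Coalitional manipulation and margin of victory.** Let $B\ge1$ be an integer. The event $\mathrm{MoV}$ holds if some set of at most $B$ voters can change the winner by changing their votes. The event $\mathrm{CM}$ holds if, in addition, they all prefer the new winner. Thus $\mathrm{CM}$ implies $\mathrm{MoV}$.

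**The semi-random model.** Let $\Pi$ be a set of distributions over votes. We always assume that $\Pi$ is *strictly positive*: all its probabilities are at least some $\varepsilon_0>0$. An adversary chooses $\vec\pi\in\Pi^n$, and the votes are drawn independently. For $X\in\{\mathrm{CM},\mathrm{MoV}\}$, put
$$\widetilde X_\Pi(r,n,B)=\sup_{\vec\pi\in\Pi^n}\Pr_{x\sim\vec\pi}\bigl(X\text{ holds at }x\bigr).$$
IC is the case $\Pi=\{\pi_{\rm uni}\}$. We write $\mathrm{CH}(\Pi)$ for the convex hull of $\Pi$. We omit the contamination adversary of [1], since it already makes the likelihood $\Theta(1)$ for Borda.

The next lemma turns probabilities into counts. Tile $\mathbb R^q$ by cubes of side $\sqrt n$. Call a cube *central* if all coordinates of its points are at least $\varepsilon_0n/2$.

**Lemma 1.** *Let $n$ be large, let $E$ be a set of histograms of size $n$, and put $\rho_Q=|E\cap Q|/n^{(q-1)/2}$ for each cube $Q$.*

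*(a) There is a constant $c>0$ such that for every $\vec\pi\in\Pi^n$, with $\mu=\sum_j\pi_j$,*
$$\Pr(x\in E)=O\Bigl(\sum\nolimits_Q\rho_Q\,e^{-c\,\mathrm{dist}(Q,\mu)^2/n}\Bigr).$$
*In particular, if $\rho_Q\le\rho$ for all central cubes, then $\Pr(x\in E)=O(\rho)+e^{-\Omega(n)}$.*

*(b) Suppose that $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$ and that $E$ has at least $\rho\,n^{(q-1)/2}$ points within distance $O(\sqrt n)$ of $n\pi_{\rm uni}$. Then $\Pr(x\in E)=\Omega(\rho)$ for some $\vec\pi\in\Pi^n$.*

Appendix A derives this from estimates in [2, 3].

## 3 Monotonicity Axioms as Vote Operations

Given a positional scoring vector, let $\mathrm{Sc}_a(x)$ be the total score of $a$. It is linear in $x$.

**Definition 1 (Support system).** A *support system* $\mathbb O$ assigns to each alternative $a$ a finite nonempty set $\mathbb O_a\subseteq\mathbb Z^q$ such that:

- $\sigma\mathbb O_a=\mathbb O_{\sigma(a)}$ for every permutation $\sigma$;
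- for some positional scoring vector, $\mathrm{Sc}_a(o)>\mathrm{Sc}_b(o)$ whenever $o\in\mathbb O_a$ and $b\ne a$.

A rule is *$\mathbb O$-monotone* if
$$a\in\bar r(x+o)\subseteq\bar r(x)$$
whenever $a\in\bar r(x)$, $o\in\mathbb O_a$, and $x+o$ is a histogram.

For a resolute rule, this says that operations in $\mathbb O_a$ preserve a victory of $a$. The inclusion is a standard way to extend such axioms to ties [16]. It ensures that $r$ is $\mathbb O$-monotone whenever $\bar r$ is.

**Example 1.** The following axioms [13, 14] are support systems, as the Borda vector shows. So are their conjunctions, which correspond to unions of the sets $\mathbb O_a$.

| Axiom | Operations in $\mathbb O_a$ |
|---|---|
| Monotonicity | $e_{R'}-e_R$, where $R'$ moves $a$ up one place in $R$ |
| Positive involvement (PI) | $e_R$, where $R$ ranks $a$ first |
| Negative involvement (NI) | $-e_R$, where $R$ ranks $a$ last |

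The word "monotone" on its own refers to the first row.

**Definition 2 (Pair lattice).** For $a\ne b$, let $\Lambda_{ab}$ be the set of integer combinations of vectors in $\mathbb O_a\cup\mathbb O_b$.

**Example 2.** Two votes are connected by moves of $a$ and $b$ exactly when they order the other alternatives alike. So for monotonicity, $x-x'\in\Lambda_{ab}$ exactly when $x$ and $x'$ have the same restriction to $[m]\setminus\{a,b\}$.

## 4 Deciding Whether an Axiom Implies the Upper Bound

### 4.1 The Case of Support Systems

**Intuitions.** Suppose that $a$ wins at $x$ and $b$ wins at $x'$. Then no profile can be reached both by supporting $a$ from $x$ and by supporting $b$ from $x'$. Within one coset of $\Lambda_{ab}$, this forces a Lipschitz surface between the two winning regions, and that surface plays the role of a GSR's hyperplane.

Different cosets may have different surfaces. If one voter can change the coset, then she can move the surface across the profile.

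**Theorem 1 (Dichotomy for support systems).** *Fix $m\ge3$, a support system $\mathbb O$, and a strictly positive $\Pi$.*

*(i) If $\mathbb Z_0^q\subseteq\Lambda_{12}$, then there is a constant $C$ such that for every resolute $\mathbb O$-monotone rule $r$ and all $n,B\ge1$,*
$$\widetilde{\mathrm{MoV}}_\Pi(r,n,B)\le C\min\{B/\sqrt n,1\}.$$

*(ii) Otherwise, there is a neutral $\mathbb O$-monotone rule $\bar r$, independent of $\Pi$, such that if $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$, then for all large $n$,*
$$\widetilde{\mathrm{CM}}_\Pi(r,n,1)=\Theta(1).$$

**Proof sketch.** For (i), we find a direction along which each line has only $O(B)$ profiles in a central cube where the winner can be changed from $a$ to $b$. For (ii), we start from a positional scoring rule and displace part of the wall between its top two alternatives. The displacement depends on the coset of the profile, and it tapers to zero before a third alternative comes into contention. The full proof is in Appendix B.2. $\square$

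**Corollary 1.** *For resolute rules and fixed $m\ge3$, the axioms of Example 1 imply the $O(B/\sqrt n)$ bound exactly in the following cases.*

| Axioms | The bound is implied |
|---|---|
| PI alone, or NI alone | never |
| Monotonicity | if and only if $m=3$ |
| PI and NI | if and only if $m=3$ |
| Monotonicity with PI or with NI | always |

**Proof.** The monotonicity row follows from Example 2. For PI, NI, or both, $\Lambda_{12}$ is generated by those $e_R$ that rank 1 or 2 first, last, or at either end, respectively. Such a lattice contains $\mathbb Z_0^q$ exactly when every vote is of this kind, which happens only for PI and NI together with $m=3$. For the last row, moving alternative 1 turns any vote into one that ranks it first, or last. Hence $\Lambda_{12}=\mathbb Z^q$. $\square$

### 4.2 The Case of Participation

Participation is not a support system, because an added vote may change the winner. It implies PI and NI, but by Corollary 1 these are not enough when $m\ge4$. The full axiom is enough.

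**Theorem 2 (Upper bound under participation).** *Fix $m\ge3$ and a strictly positive $\Pi$. There is a constant $C$ such that for every resolute rule $r$ that satisfies participation and all $n,B\ge1$,*
$$\widetilde{\mathrm{MoV}}_\Pi(r,n,B)\le C\min\{B/\sqrt n,1\}.$$

**Proof sketch.** Alternately adding a vote and deleting its reverse changes the winner at most $m-1$ times. So few lattice edges join profiles with different winners. On the other hand, participation forces every $B$-unstable profile to have $\Omega(B^{q-1})$ such edges nearby. Double counting gives the bound. The full proof is in Appendix B.3. $\square$

Borda satisfies participation and all axioms of Example 1. By [1, Theorem 3], the order $B/\sqrt n$ in Corollary 1 and Theorem 2 is therefore best possible.

## 5 Applications: Monotone Rules with Influential Voters

**The first application** adds further axioms to the construction behind Theorem 1 and prescribes the exponent.

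**Theorem 3 (Every exponent occurs).** *For every $m\ge4$ and $\gamma\in[0,1)$, there is a neutral, monotone, homogeneous, Condorcet-consistent and Pareto-efficient rule $\bar r$ such that for $X\in\{\mathrm{CM},\mathrm{MoV}\}$, all large $n$, and all $B\ge1$,*
$$\widetilde X_{\rm IC}(r,n,B)=\Theta\bigl(\min\{B/\sqrt n,1\}^\gamma\bigr).$$

**Proof sketch.** We displace the Borda wall between two contenders by a function of the margin between two other alternatives. For $\gamma>0$ this is a Weierstrass function, so that $B$ voters can move the wall by $\Theta(\sqrt n\,(B/\sqrt n)^\gamma)$. For $\gamma=0$ it is a scale-invariant version of parity. The full proof is in Appendix C.1. $\square$

**The second application** concerns how much one voter can achieve. Under integer positional scoring rules other than veto, a sufficiently large coalition can manipulate for the loser with IC probability $\Theta(\min\{B/\sqrt n,1\}^{m-1})$ [1, Theorem 5]. Under the next rule, each voter can usually elect anyone.

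**Theorem 4 (Every voter can elect every alternative).** *For every sufficiently large $m$, there is a neutral, monotone, Condorcet-consistent and Pareto-efficient rule with the following property. For all sufficiently large $n$, with probability at least $1-m^{-1/6}$ under IC, every voter can make any alternative the unique winner by changing only her own vote.*

*For every strictly positive $\Pi$ with $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$, the supremum over $\vec\pi\in\Pi^n$ of the probability of this event is $\Theta(1)$.*

On this event, every voter whose favorite loses can manipulate in its favor.

**Proof sketch.** The rule treats groups of weak alternatives as *channels*. It reads a signal from the parities of the pairwise counts inside each channel. By reordering a channel of $\ell$ alternatives, one voter can swing its signal by $\Omega(\ell^{3/2})$, whereas one alternative contributes only $O(\ell)$. So a voter controls the signals, yet they respond slowly to changes in membership. This slack preserves monotonicity.

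The signals describe the voter's target through its first-and-second-place counts, so the rule stays neutral. The weak alternatives must also be electable without affecting their own election. We therefore use three juries, any two of which can elect a member of the third. The full proof is in Appendix C.2. $\square$

The error term in Theorem 4 cannot be made to vanish with $n$.

**Proposition 1.** *For every $m\ge3$ there is $c>0$ such that for every neutral and monotone rule $\bar r$, all large $n$, and all $B\le c\sqrt n$, we have $\widetilde{\mathrm{MoV}}_{\rm IC}(r,n,B)\le1-c$.*

The proof is in Appendix C.3.

**Uses and limitations.** These rules mark the limits of the upper bound and are not proposals for real elections. The threshold on $m$ in Theorem 4 is very large, and we do not claim that its rule is homogeneous. By Corollary 1 and Theorem 2, none of PI, NI, or participation can be added to the axioms in Theorems 3 and 4.

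## 6 Related Work and Discussions

**Upper bounds.** The influence of small coalitions was shown to vanish for plurality [4], representable voting systems [5], other classical rules [6], and GSRs [7, 9]. The closest result is [1, Theorem 4], whose model and conclusion we adopt.

GSRs are characterized by anonymity and finite local consistency [8], an axiom that itself postulates a finite partition of the profiles. The axioms here impose no such partition, and our constants are uniform over all rules that satisfy them. Our upper bounds do not subsume the one for GSRs, since a GSR need not satisfy any of these axioms.

**Lower bounds.** Quantitative Gibbard–Satterthwaite theorems [10] give inverse-polynomial lower bounds for all rules that are far from trivial. The tight IC order for many common rules is $\min\{B/\sqrt n,1\}$ [1, Corollary 1]. Kelly [11] found that randomly chosen rules are highly manipulable.

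Nonvanishing likelihoods are well known for coalitions of unrestricted size [20, 21]. Karabekyan and Karpov [22] compare a monotone three-alternative rule with instant runoff at every budget. We know of no earlier anonymous, neutral and monotone rule that one voter can manipulate with nonvanishing IC probability.

**Technical novelty and sources.** The pointwise probability estimates come from [2, 3], and the language of vote operations from [1]. The reversal step in Theorem 2 is the observation of Sanver and Zwicker [15] that participation implies half-way monotonicity. Theorem 4 uses Spencer's theorem on ranking tournaments [18]. Its juries are inspired by impartial selection, studied by Holzman and Moulin [17], where nobody's message affects whether she herself wins. The new ingredients are the lattice criterion, the counting argument for participation, and the constructions.

## 7 Summary and Future Work

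The $O(B/\sqrt n)$ bound extends from GSRs to all resolute rules that satisfy participation, and to all resolute monotone rules on three alternatives. From four alternatives on, it fails even under neutrality, monotonicity, homogeneity, Condorcet consistency and Pareto efficiency together.

Two questions remain. **Fewer alternatives:** what is the smallest $m$ for which a neutral and monotone rule lets one voter elect every alternative with nonvanishing probability? **More axioms:** does independence of clones, which relates elections with different $m$, restore the bound for monotone rules?

## References

[1] L. Xia. The impact of a coalition: Assessing the likelihood of voter influence in large elections. *EC*, 2023. arXiv:2202.06411.

[2] L. Xia. The smoothed possibility of social choice. *NeurIPS*, 2020.

[3] L. Xia. How likely are large elections tied? *EC*, 2021.

[4] E. Pazner and E. Wesley. Cheatproofness properties of the plurality rule in large societies. *Review of Economic Studies* 45, 1978.

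[5] B. Peleg. A note on manipulability of large voting schemes. *Theory and Decision* 11, 1979.

[6] A. Slinko. On asymptotic strategy-proofness of classical social choice rules. *Theory and Decision* 52, 2002.

[7] L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. *EC*, 2008.

[8] L. Xia and V. Conitzer. Finite local consistency characterizes generalized scoring rules. *IJCAI*, 2009.

[9] E. Mossel, A. Procaccia, and M. Rácz. A smooth transition from powerlessness to absolute power. *JAIR* 48, 2013.

[10] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica* 35, 2015.

[11] J. Kelly. Almost all social choice rules are highly manipulable, but a few aren't. *Social Choice and Welfare* 10, 1993.

[12] H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory* 45, 1988.

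[13] J. Pérez. The strong no show paradoxes are a common flaw in Condorcet voting correspondences. *Social Choice and Welfare* 18, 2001.

[14] D. Woodall. Monotonicity of single-seat preferential election rules. *Discrete Applied Mathematics* 77, 1997.

[15] M. R. Sanver and W. Zwicker. One-way monotonicity as a form of strategy-proofness. *International Journal of Game Theory* 38, 2009.

[16] M. R. Sanver and W. Zwicker. Monotonicity properties and their adaptation to irresolute social choice rules. *Social Choice and Welfare* 39, 2012.

[17] R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica* 81, 2013.

[18] J. Spencer. Optimal ranking of tournaments. *Networks* 1, 1971.

[19] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, 2003.

[20] K. H. Kim and F. Roush. Statistical manipulability of social choice functions. *Group Decision and Negotiation* 5, 1996.

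[21] É. de Panafieu, F. Durand, and G. Perarnau. Super Condorcet winners and limit coalitional manipulability of IRV. arXiv:2605.23742, 2026.

[22] D. Karabekyan and A. Karpov. Is instant-runoff voting optimal against coalitional manipulation? arXiv:2612.50400, 2026.

## A Materials for Section 2

**Proof of Lemma 1.** We use two published estimates, both uniform over $\vec\pi\in\Pi^n$ for strictly positive $\Pi$.

- Every histogram has probability $O(n^{(1-q)/2})$ [2, Lemma 3].
- For fixed $\alpha$ and large $n$, every histogram of size $n$ within distance $\alpha\sqrt n$ of $\mu$ has probability $\Omega(n^{(1-q)/2})$ [3, Lemma 1].

For (a), split the voters into two halves. If the histogram equals $x$, then one half deviates from its mean by at least $\|x-\mu\|_2/2$. Apply Hoeffding's inequality to that half and the first estimate to the other. This bounds the probability of $x$ by $O(n^{(1-q)/2}e^{-c\|x-\mu\|_2^2/n})$. Now sum over $E$. Cubes that are not central lie at distance $\Omega(n)$ from $\mu$.

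For (b), write $\pi_{\rm uni}$ as a finite convex combination of members of $\Pi$ and round the multiplicities. This gives $\vec\pi$ with $\mu=n\pi_{\rm uni}+O(1)$. Apply the second estimate. $\square$

We also use an elementary count. Fix a nonzero $v\in\mathbb Z_0^q$, and call a set $x+\mathbb Zv$ a *$v$-line*. The vectors of one size in a cube of side $O(\sqrt n)$ lie on $O(n^{(q-2)/2})$ such lines. Indeed, each of these lines has $\Omega(\sqrt n)$ points in a cube larger by a constant factor.

## B Materials for Section 4

### B.1 Two Lemmas

Fix a support system and its scoring vector. Put
$$v_{ab}=\sum_{o\in\mathbb O_a}o-\sum_{o\in\mathbb O_b}o .$$
By symmetry, $v_{ab}\in\mathbb Z_0^q$. It is nonzero because $(\mathrm{Sc}_a-\mathrm{Sc}_b)(v_{ab})>0$.

**Lemma 2.** *There is a constant $C_0\ge1$ such that for all $e\in\Lambda_{ab}$ and all integers $k\ge C_0\|e\|_1$,*
$$kv_{ab}+e=p_a-p_b,$$
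*where $p_a$ and $p_b$ are sums of $O(k)$ vectors from $\mathbb O_a$ and $\mathbb O_b$, respectively.*

**Proof.** Fix a basis of $\Lambda_{ab}$ and express each basis vector in the generators. This gives $e=\sum_{\mathbb O_a}c_o\,o-\sum_{\mathbb O_b}c'_o\,o$, with integer coefficients of absolute value at most $C_0\|e\|_1$. Adding $kv_{ab}$ puts all coefficients in $[0,2k]$. $\square$

For the second lemma, choose a unit vector $u\in\mathbb R^q$ with sum zero such that
$$\mathrm{Sc}_1(u)=\mathrm{Sc}_2(u)>\mathrm{Sc}_c(u)\ \text{ for all }c\ge3,\qquad \sigma u\ne u\ \text{ for all }\sigma\ne\mathrm{id}. \tag{1}$$
Such a vector exists. Swapping two alternatives between positions with different scores transfers score from one to the other, so the first condition can be met. It defines an open subset of a space of dimension $q-2$. The zero-sum vectors fixed by a given $\sigma\ne\mathrm{id}$ form a space of dimension at most $q/2-1<q-2$.

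For $0<\delta<1$, define a function of the centered histogram by
$$\varphi=\max\bigl\{0,\ \delta\langle y,u\rangle-\|y-\langle y,u\rangle u\|_2\bigr\}.$$
It is 2-Lipschitz, positively homogeneous, and at most $|x|$. Let $K=\{\varphi>0\}$. Take $\delta$ so small that the cones $\sigma K$ are disjoint and, throughout $K$, alternatives 1 and 2 both outscore all others.

Let $d$ be any function from histograms to $[0,1]$ that is constant on cosets of $\Lambda_{12}$. The *perturbed rule* selects the maximizers of
$$S_a(x)=\mathrm{Sc}_a(x)+\varepsilon\sum_{\sigma:\,\sigma(1)=a}\varphi(\sigma^{-1}x)\,d(\sigma^{-1}x).$$
It is neutral. On $\sigma K$, its co-winners lie in $\sigma\{1,2\}$. On $K$, alternative 1 wins if $F>0$ and alternative 2 wins if $F<0$, where
$$F=\mathrm{Sc}_1-\mathrm{Sc}_2+\varepsilon\varphi d. \tag{2}$$

**Lemma 3.** *There is $\kappa>0$ such that the following holds for all small $\varepsilon>0$. If $a$ is a co-winner at $x$, $o\in\mathbb O_a$, and $x+o$ is a histogram, then passing to $x+o$ raises $S_a-S_b$ by at least $\kappa$ for every $b\ne a$. In particular, the perturbed rule is $\mathbb O$-monotone.*

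**Proof.** Let $2\kappa$ be the least value of $\mathrm{Sc}_a(o)-\mathrm{Sc}_b(o)$ over $o\in\mathbb O_a$ and $b\ne a$. Define scores $\hat S$ like $S$, keeping only the terms with $a\in\sigma\{1,2\}$. For these terms $\sigma^{-1}o\in\Lambda_{12}$, so the factor $d$ does not change. Hence $\hat S_a-\hat S_b$ rises by at least $2\kappa-O(\varepsilon)\ge\kappa$.

The omitted terms vanish at $x$, because $a$ is a co-winner there. So $a$ uniquely maximizes $\hat S$ at $x+o$.

Suppose that an omitted term is nonzero at $x+o$. Then $x+o\in\sigma K$ with $a\notin\sigma\{1,2\}$. The cones are disjoint, so $\hat S=\mathrm{Sc}$ at $x+o$. Thus $a$ maximizes $\mathrm{Sc}$ at a point of $\sigma K$, a contradiction. Therefore $S=\hat S$ at both points. $\square$

### B.2 Proof of Theorem 1

**Part (i).** We may assume that $B\le\sqrt n$ and that $n$ exceeds a constant independent of $r$. By symmetry, $\mathbb Z_0^q\subseteq\Lambda_{ab}$ for all $a\ne b$. Let $E_{ab}$ consist of the histograms of size $n$ at which $a$ wins and at most $B$ vote changes can make $b$ win.

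Suppose that $x$ and $x+kv_{ab}$ both lie in $E_{ab}$ and in one central cube, with $k\ge2C_0B$. Then $k\le\sqrt n$. There is $e\in\mathbb Z_0^q$ with $\|e\|_1\le2B$ such that $b$ wins at $x'=x+kv_{ab}+e$. Lemma 2 gives
$$x+p_a=x'+p_b .$$
Apply the operations one at a time. There are $O(\sqrt n)$ of them and the cube is central, so every intermediate vector is a histogram. By $\mathbb O$-monotonicity, $a$ wins on the left and $b$ wins on the right, a contradiction.

Thus each $v_{ab}$-line has $O(B)$ points of $E_{ab}$ in a central cube $Q$, and $\rho_Q=O(B/\sqrt n)$. Apply Lemma 1(a) and sum over the pairs $(a,b)$.

**Part (ii).** In a finitely generated abelian group, every nonzero element remains nonzero in some finite quotient. So there is a homomorphism $\chi$ from $\mathbb Z^q$ to a finite abelian group that vanishes on $\Lambda_{12}$ and has $H=\chi(\mathbb Z_0^q)\ne\{0\}$. Choose one representative of each coset of $H$. Put $d(x)=1$ if $\chi(x)$ is a representative, and $d(x)=0$ otherwise. Let $\bar r$ be the perturbed rule.

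Fix a vote $R$ with $2\succ_R1$. Since $H\ne\{0\}$, some vote $R'$ has $\chi(e_{R'})\ne\chi(e_R)$. Whenever $d(x)=1$, changing one vote from $R$ to $R'$ makes $d=0$.

Near $u$ there is a closed ball $U$ of zero-sum vectors on which
$$0<\mathrm{Sc}_2-\mathrm{Sc}_1<\varepsilon\varphi .$$
Let $n$ be large, and suppose that $y/\sqrt n\in U$ and $d(x)=1$. By (2), alternative 1 wins. The profile contains the vote $R$, and the displayed inequalities survive one vote change. So a voter with preference $R$ can elect 2 by reporting $R'$.

The vectors of size $n$ with $d=1$ form a coset of a fixed finite-index subgroup of $\mathbb Z_0^q$. Hence $\Omega(n^{(q-1)/2})$ histograms qualify, and Lemma 1(b) applies. $\square$

### B.3 Proof of Theorem 2

Again assume that $B\le\sqrt n$ and that $n$ is large. Call $\{x,x+e_R\}$ a *boundary edge* if its endpoints have different winners. Fix a central cube $Q$, and let $E$ be the set of histograms of size $n$ in $Q$ at which $\mathrm{MoV}$ holds. For $x\in E$, let $Q_x$ be the set of integer points of $x+[-2B,2B]^q$. All these points are histograms.

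**Step 1: There are few boundary edges.** Let $\bar R$ be the reverse of $R$. By participation, adding $R$ weakly improves the winner in the order $R$, and so does deleting $\bar R$. Therefore the path
$$\ldots,\ x,\ x+e_R,\ x+e_R-e_{\bar R},\ x+2e_R-e_{\bar R},\ \ldots$$
has at most $m-1$ boundary edges.

For a given vote $R$ and size $|x|$, these paths correspond to $(e_R-e_{\bar R})$-lines. The boxes $Q_x$ lie in a cube of side $O(\sqrt n)$ and involve $O(B)$ sizes. So their union contains $O(Bn^{(q-2)/2})$ boundary edges.

**Step 2: Each box has many boundary edges.** Suppose that $r(x')=b\ne a$, and let $R$ be any vote. If $b\succ_Ra$, then adding copies of $R$ never elects $a$. If $a\succ_Rb$, then deleting copies of $R$ never elects $a$. Apply this to the $q$ coordinates in turn, each time starting from all points found so far. We obtain $(B+1)^q$ distinct points of $x'+[-B,B]^q$ at which $a$ loses.

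Now let $x\in E$. Every alternative loses at some point of $x+[-B,B]^q$, so it loses on at least a $4^{-q}$ fraction of $Q_x$. Two independent uniform points of $Q_x$ thus have different winners with probability at least $4^{-q}$.

Pass from one point to the other by replacing one coordinate at a time. Each step moves along a uniformly random line of $Q_x$ in that coordinate direction. So at least $4^{-q}(4B+1)^{q-1}$ axis-parallel lines of $Q_x$ contain a boundary edge.

**Step 3: Double counting.** A given edge lies in $Q_x$ for $O(B^{q-1})$ histograms $x$ of size $n$. Steps 1 and 2 therefore give
$$|E|\cdot B^{q-1}=O\bigl(B^{q-1}\cdot Bn^{(q-2)/2}\bigr).$$
Hence $\rho_Q=O(B/\sqrt n)$, and Lemma 1(a) completes the proof. $\square$

## C Materials for Section 5

Both constructions elect the Condorcet winner if there is one, and otherwise use an *inner rule*. This preserves neutrality, homogeneity and Pareto efficiency.

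In both inner rules, raising a co-winner makes it the unique winner. The combined rule is then monotone. Indeed, raising $a$ neither destroys its status as Condorcet winner nor gives that status to anyone else.

### C.1 Proof of Theorem 3

**Step 1: The rule.** We use the perturbed rule for monotonicity and the Borda vector as the inner rule.

An adjacent swap changes exactly one margin, so the margins of a zero-sum vector can be prescribed freely. Set $w_{1c}=w_{2c}=1$ for $c\ge3$, and set the margins of all other pairs to zero. Then add 2 to each of $w_{12},w_{23},w_{34},w_{41}$, which leaves the Borda scores unchanged. Now alternatives 1 and 2 alone share the highest score, every alternative loses some pairwise comparison, and $w_{34}>0$.

Perturb and normalize this vector to obtain $u$ satisfying (1). For small $\delta$, no profile in $K$ has a Condorcet winner, and $w_{34}=\Theta(\|y\|_2)$ on $K$. We take $\varepsilon$ small compared with $\delta$.

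We choose $d$ to be a function of $N/n$, where $N=x[3\succ4]$ and $n=|x|$. By Example 2, it is constant on cosets of $\Lambda_{12}$.

- For $\gamma=0$, write $N/n=p/p'$ in lowest terms. Let $d=(p+\nu_2(p'))\bmod2$, where $\nu_2$ is the exponent of 2. If $N\equiv1\pmod4$, then increasing $N$ by one changes $d$. For odd $n$ the parity of $p$ changes. For even $n$, the numerator stays odd and $\nu_2(p')$ drops by one.
- For $\gamma>0$, let $d=W(\ln(w_{34}/n))$ if $w_{34}>0$, and $d=0$ otherwise. Here $W:\mathbb R\to[0,1]$ is $\gamma$-Hölder and has oscillation $\Omega(h^\gamma)$ on every interval of length $h\le1$. An affine rescaling of the Weierstrass function $\sum_k\lambda^{-k\gamma}\sin(\lambda^kt)$ has these properties for large $\lambda$ [19, Example 11.3].

The rule is neutral and homogeneous, and it is monotone by Lemma 3. If all voters prefer $b$ to $a$, then $\mathrm{Sc}_b-\mathrm{Sc}_a\ge n$, while the perturbation is at most $\varepsilon n$. So it is Pareto-efficient.

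For the likelihood, assume $B\le\sqrt n$ and write $\rho=(B/\sqrt n)^\gamma$.

**Step 2: The upper bound.** Only $\gamma>0$ needs a proof. Changing $B$ votes changes $\varphi d$ by
$$O\bigl(B+\|y\|_2^{1-\gamma}B^\gamma\bigr). \tag{3}$$
Indeed, if $\|y\|_2=O(B)$ or one of the two profiles is outside $K$, then $\varphi=O(B)$ at both. Otherwise $\ln w_{34}$ changes by $O(B/\|y\|_2)$, and the Hölder bound applies.

So if $\mathrm{MoV}$ holds, either some margin has absolute value at most $2B$, or the inner rule's winner $a$ leads some rival by at most (3). The first event has probability $O(B/\sqrt n)$.

For the second event, fix $o\in\mathbb O_a$ and a cube $Q$ within distance $j\sqrt n$ of $n\pi_{\rm uni}$, where $j\ge1$. By Lemma 3, each $o$-line has $O(j\rho\sqrt n)$ such points in $Q$. Thus $\rho_Q=O(j\rho)$, and Lemma 1(a) gives probability $O(\rho)$.

**Step 3: The lower bound.** Consider the histograms within distance $\varepsilon\sqrt n$ of $n\pi_{\rm uni}+\sqrt n\,u$. Fix $o\in\mathbb O_1$. These histograms lie on $\Omega(n^{(q-2)/2})$ different $o$-lines, and they have $|F|=O(\varepsilon\sqrt n)$.

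Along an $o$-line, $N$ is constant, and each step raises $F$ by an amount between $\kappa$ and a constant. So $F$ crosses zero within $O(\varepsilon\sqrt n)$ steps. Let $g\le\varepsilon\sqrt n$ exceed a large constant. Then each line has $\Omega(g)$ points with $0<F\le g$ and $\Omega(g)$ points with $-g\le F<0$. Since $\varepsilon$ is small compared with $\delta$, all these points have $\varphi\ge\delta\sqrt n/2$.

First let $\gamma>0$ and $B^*\le B\le c\sqrt n$, for a large constant $B^*$ and a small constant $c$. As $N$ increases by $0,1,\ldots,B$, the argument of $W$ crosses an interval of length $\Theta(B/\sqrt n)$ in steps of $O(1/\sqrt n)$. By the two properties of $W$, some $k\le B$ has the following effect: increasing $N$ by $k$ changes $d$ by $\Omega(\rho)$ in absolute value.

Any $k$ voters who rank 4 directly above 3 can make this change by swapping the two. They change $\varphi$ by $O(B)$ and keep the profile in $K$. For small $c$, the term $O(B)$ is negligible compared with $\rho\sqrt n$. So they move $F$ by $\Omega(\rho\sqrt n)$, in a direction that depends only on the line.

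Take $g$ to be a small multiple of $\rho\sqrt n$. If $F$ moves down, use the points with $0<F\le g$ and voters who prefer 2 to 1. If it moves up, use the points with $-g\le F<0$ and voters who prefer 1 to 2. Every vote occurs $\Theta(n)$ times, so these voters exist. We obtain $\Omega(\rho\,n^{(q-1)/2})$ manipulable histograms, and Lemma 1(b) gives probability $\Omega(\rho)$.

For $B<B^*$, perform the manipulation with budget $B^*$ one voter at a time. The first step that changes the winner is a manipulation by one voter, at a histogram within distance $O(1)$ of the original. So the count falls by at most a constant factor. For $B>c\sqrt n$, use the fact that the likelihood is nondecreasing in $B$.

For $\gamma=0$, run the same argument with $k=1$ on the lines with $N\equiv1\pmod4$. There are still $\Omega(n^{(q-2)/2})$ of them. $\square$

### C.2 Proof of Theorem 4

In this subsection, implicit constants are absolute and $o(1)$ refers to $m\to\infty$. Put
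$$t=\sqrt{1.2\ln m},\qquad M=\lceil\ln^2m\rceil,\qquad D=\ln^4m .$$
Write $\mathrm{cl}(v)=\max\{-1,\min\{v,1\}\}$ and $v^+=\max\{v,0\}$.

**Step 1: The inner rule.** The rule depends on the following *state* $(\beta,z,\omega)$.

- For $j\in\mathbb Z/3$, let $s^j$ be the plurality, Borda and veto vectors, shifted and scaled to have mean 0 and mean square 1. Let $\beta_a^j$ be the total $s^j$-score of $a$ divided by $\sqrt n$. Put $\beta_a=\sum_j\beta_a^j$, so that $\sum_a\beta_a=0$.
- Let $p=1/(m(m-1))$. For $a\ne c$, let $N_{ac}$ count the votes with $a$ first and $c$ second. Put $z_{ac}=(N_{ac}-np)/\sqrt{np}$.
- For $c\ne d$, put $\omega_{cd}=(-1)^{\min\{x[c\succ d],\,x[d\succ c]\}}$.

Call $c$ a *$j$-juror* if $\beta_c^j<-t$ and $\beta_c<0$. Divide $[-t-1,-t]$ into equal intervals $I_0,\ldots,I_M$. Let $\psi_h$ be the continuous function that is 0 outside $I_h$, is 1 on its middle third, and is linear on the other two thirds.

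A *channel* is a pair $(j,h)$. The weight of $c$ in this channel is
$$\lambda_c^{j,h}=\psi_h(\beta_c^j)\cdot\mathrm{cl}(-\beta_c)^+ .$$
Only $j$-jurors have positive weight. Writing $\lambda$ for $\lambda^{j,h}$, define the channel's *signal* and each alternative's *mark* by
$$\theta^{j,h}=\mathrm{cl}\!\left(\frac{\sum_{c<d}\lambda_c\lambda_d\,\omega_{cd}}{D\,(1+\sum_c\lambda_c)}\right),\qquad f_a^{j,h}=\frac1D\sum_{c\ne a}\lambda_c\,\mathrm{cl}(z_{ac}). \tag{4}$$
The partial derivatives of the fraction in (4) with respect to the weights are at most $2/D$ in absolute value. Those of the marks are at most $1/D$.

There are three *modes* $i\in\mathbb Z/3$. An alternative is *$i$-eligible* if it is neither an $(i+1)$-juror nor an $(i-1)$-juror. Define
$$\alpha_i=\min\{\theta^{i+1,0},-\theta^{i-1,0}\}^+,$$
$$T_a^i=\beta_a-\alpha_i\ln m\cdot\max_{1\le h\le M}\bigl(\theta^{i+1,h}-\mathrm{cl}(f_a^{i+1,h})\bigr)^+ .$$
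Let $W_i$ be the set of maximizers of $T^i$ among the $i$-eligible alternatives. We need two facts.

- At most one $\alpha_i$ is positive, because $\alpha_i>0$ and $\alpha_{i+1}>0$ require opposite signs of $\theta^{i-1,0}$.
- A maximizer of $\beta_a$ has $\beta_a\ge0$, so it is eligible in every mode. Hence $W_i$ is nonempty, and $W_i=\arg\max_a\beta_a$ whenever $\alpha_i=0$.

The inner rule outputs $W_i$ for a mode with the largest $\alpha_i$. By these facts it is well defined. It is anonymous and neutral by construction.

**Step 2: Monotonicity and efficiency.** Let $a$ be a co-winner at $x$. Obtain $x'$ by raising $a$ one place in one vote, past an alternative $e$. Among the parities, only $\omega_{ae}$ can change. Consider the segment of states on which $(\beta,z)$ moves linearly from its value at $x$ to its value at $x'$, while $\omega$ is held at its value at $x'$.

**Claim 1.** *If $a\in W_i$ at one point of the segment, then $W_i=\{a\}$ at every later point.*

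*Proof.* Between the two points, each $\beta_a^j$ weakly rises and $\beta_e^j$ falls by the same amount. No other $\beta_c^j$ changes. Let $\Delta$ be the rise in $\beta_a$, which is positive because of Borda.

So $a$ stays $i$-eligible, and nobody becomes $i$-eligible. In all channels used by mode $i$, the weight of $a$ stays zero.

First change $z$ with the weights fixed. For $c\ne a$, the entry $z_{ac}$ does not fall, and the entries $z_{bc}$ with $b\ne a$ do not rise. The entries $z_{ba}$ have weight zero. So $T_a^i-T_b^i$ does not fall.

Next change the weights. In each channel used by mode $i$, only $\lambda_e$ changes, by at most $(3M+4)\Delta$. Each of these signals and marks then changes by $O(M\Delta/D)$, and so does $\alpha_i$. Altogether, $T_a^i-T_b^i$ rises by at least
$$\Delta-O(M\Delta\ln m/D),$$
which is positive for large $m$. $\square$

Suppose first that all $\alpha_i$ vanish at $x$. Then $a$ maximizes $\beta$ and has weight zero in every channel, so the value of $\omega_{ae}$ is irrelevant. Thus $a$ lies in every $W_i$ at the start of the segment. By Claim 1, it is the unique winner at $x'$.

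Suppose instead that $\alpha_i>0$ at $x$. Then $a$ is $i$-eligible, so $\omega_{ae}$ is irrelevant to mode $i$. At the start of the segment, $\alpha_i>0$ and $a\in W_i$. If $\alpha_i>0$ at the end too, Claim 1 finishes the argument.

Otherwise, consider the first point where $\alpha_i=0$. The other two strengths vanish before that point, and by continuity they vanish there as well. By Claim 1, all three sets $W_j$ equal $\{a\}$ at that point. By Claim 1 again, they do so at the end. This proves monotonicity.

For efficiency, suppose that all voters prefer $b$ to $a$ and that $a$ is $i$-eligible. Then $\beta_b^j\ge\beta_a^j$ for all $j$, and $\beta_b>\beta_a$. So $b$ is $i$-eligible, and both have weight zero in the channels of mode $i$. Nobody ranks $a$ first, so $z_{ac}\le z_{bc}$ for every other $c$. Hence $T_b^i>T_a^i$, and $a$ is not a co-winner.

**Step 3: Good profiles.** The quantities $\beta$, $z$ and $w_{ab}/\sqrt n$ are linear in $y/\sqrt n$. Call $y/\sqrt n$ *good* if the following conditions hold.

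- **(G1)** $|\beta_a^j|<2\sqrt{\ln m}$ for all $a$ and $j$.
- **(G2)** Each $a$ has $\beta_a^j>-t$ for at least two values of $j$.
- **(G3)** For each $j$, all but at most $m^{0.41}$ alternatives have $\beta_a^j>-t$.
- **(G4)** For each $(j,h)$, at least $m^{0.39}$ alternatives have $\beta_c<-1$ and $\beta_c^j$ in the open middle third of $I_h$.
- **(G5)** All margins are nonzero, and every alternative loses some pairwise comparison.
- **(G6)** For each $j$ and $a\ne b$, some $h\ge1$ has $f_a^{j,h}>1$ and $f_b^{j,h}<-1$.

The good vectors form an open set $\mathcal G$.

**Claim 2.** *Let $\mathcal K\subseteq\mathcal G$ be compact. If $n$ is large and $y/\sqrt n\in\mathcal K$, then every voter can make any alternative the unique winner.*

*Proof.* By compactness, we can choose inequalities witnessing (G1)–(G6) with a uniform slack. For large $n$ they survive any change of one vote. In particular, no such change creates a Condorcet winner.

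Fix a voter. All margins are far from zero, so reversing her comparison of $c$ and $d$ negates $\omega_{cd}$. The other votes therefore determine a tournament such that $\omega_{cd}=1$ exactly when her vote agrees with its arc on $\{c,d\}$.

Spencer [18] proved that every tournament on $\ell\ge2$ vertices has a ranking in which agreeing arcs outnumber disagreeing arcs by $\Omega(\ell^{3/2})$. Fix a channel, with the weights of the original profile. Apply this theorem to its alternatives of weight 1. Then insert its other alternatives of positive weight one at a time, at the top or at the bottom. These two choices make opposite contributions to the numerator in (4), so we can take a nonnegative one.

By (G4), the numerator is now $\Omega(m^{0.585})$. By (G3), the denominator is at most $D(1+m^{0.41})$. So the fraction exceeds 2, and the reverse ranking makes it less than $-2$.

By (G2), no alternative has positive weight in two channels. The voter can thus rank all channels independently. Her new vote changes the weights by an amount that tends to zero with $n$. So she can set the signals to any prescribed values in $\{-1,1\}$.

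Let $a$ be her target. By (G2), it is $i$-eligible for some $i$, and it remains so after her change. She sets $\theta^{i+1,0}=1$ and $\theta^{i-1,0}=-1$, which gives $\alpha_i=1$.

For each $b\ne a$, let $h_b$ witness (G6) for $j=i+1$. She sets $\theta^{i+1,h}=1$ if $h$ is one of the $h_b$, and $\theta^{i+1,h}=-1$ for all other $h\ge1$. Then
$$T_a^i=\beta_a,\qquad T_b^i=\beta_b-2\ln m\quad\text{for all }b\ne a .$$
By (G1), $a$ is the unique winner for large $m$. $\square$

**Step 4: Good profiles are likely.** Under IC, $y/\sqrt n$ converges in distribution to a centered Gaussian vector. We show that this vector is good with probability at least $1-m^{-1/5+o(1)}$.

Let $\Sigma_{jj'}=\frac1m\sum_ks_k^js_k^{j'}$. Its diagonal entries are 1, and its other entries are $O(m^{-1/2})$. The covariance of $\beta_a^j$ and $\beta_b^{j'}$ is $\Sigma_{jj'}$ if $a=b$, and $-\Sigma_{jj'}/(m-1)$ otherwise. So we may write
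$$(\beta_a^j)_j=\sqrt{\tfrac m{m-1}}\,(g_a-\bar g),$$
where the $g_a\in\mathbb R^3$ are independent $N(0,\Sigma)$ vectors and $\bar g$ is their average. With probability $1-O(1/m)$, condition (G1) holds and $|\beta_a^j-g_a^j|\le m^{-0.4}$ for all $a$ and $j$.

*Conditions (G2)–(G4).* For $j\ne j'$,
$$\Pr(\beta_a^j+\beta_a^{j'}\le-2t)\le e^{-(1+o(1))t^2}=m^{-1.2+o(1)} .$$
So (G2) fails with probability at most $m^{-1/5+o(1)}$.

The event $g_a^j\le-t+1$ has probability $m^{-0.6+o(1)}$. So does the event that $g_a^j$ lies in the middle ninth of $I_h$ while the other two coordinates of $g_a$ are negative. Chernoff's bound now gives (G3) and (G4) with probability $1-O(1/m)$.

*Condition (G5).* Comparing covariances shows that the limiting margins are distributed as $(\eta_a-\eta_b+\xi_{ab})/\sqrt3$. Here the $\eta_a$ and the $\xi_{ab}=-\xi_{ba}$ with $a<b$ are independent standard Gaussians. The margins are almost surely nonzero.

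With probability at least $1-m^{-1/2}$, all $\eta_a$ are at most $\sqrt{3\ln m}$. Conditioned only on such a value of $\eta_a$, alternative $a$ loses to its rivals independently, each with probability at least $m^{-3/4+o(1)}$. So (G5) fails with probability $O(m^{-1/2})$.

*Condition (G6).* We first show that $z$ is close to an array independent of $\beta$. The covariance of $z_{ac}$ and $\beta_d^j$ is $\sqrt p$ times the mean $s^j$-score of $d$ in a vote that starts with $a,c$. This mean has absolute value at most $\sqrt m$ for $d\in\{a,c\}$, and at most $2\sqrt m/(m-2)$ otherwise. So the squares of these covariances sum to $O(1/m)$.

The nonzero eigenvalues of the covariance matrix of $(\beta_d^j)$ are at least $1/2$. Hence each entry of $\mathbb E[z\mid\beta]$ has variance $O(1/m)$.

The residual $\zeta=z-\mathbb E[z\mid\beta]$ is independent of $\beta$. Since $z$ has covariance $I-p\mathbf 1\mathbf 1^\top$, the residual has covariance $I-V$, where $V$ is positive semidefinite with diagonal entries $O(1/m)$. Add to $\zeta$ an independent $N(0,V)$ vector. The result is an array $z'$ of independent standard Gaussians that is independent of $\beta$. Each entry of $z-z'$ is a centered Gaussian of variance $O(1/m)$. So $\max|z_{ac}-z'_{ac}|\le m^{-0.45}$ with probability $1-O(1/m)$.

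Condition on a value of $\beta$ that satisfies (G3) and (G4), and compute the marks from $z'$. For fixed $j$, they are independent over the pairs $(a,h)$, because they use disjoint entries of $z'$. Each is $1/D$ times a sum of independent, bounded, symmetric terms with total variance $\Omega(m^{0.39})$. By the Berry–Esseen theorem, each mark exceeds 2 with probability at least $1/3$, and is below $-2$ with the same probability.

Replacing $z'$ by $z$ changes each mark by at most $m^{0.41-0.45}<1$. So, outside the exceptional events above, (G6) fails with probability at most $3m^2(8/9)^M=O(1/m)$.

**Conclusion.** For large $m$, choose a compact $\mathcal K\subseteq\mathcal G$ whose interior has Gaussian measure greater than $1-m^{-1/6}$. The central limit theorem and Claim 2 give the statement for IC. Since $\mathcal K$ contains a ball, Lemma 1(b) gives the semi-random statement. $\square$

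### C.3 Proof of Proposition 1

Let $\mathbb O$ be the support system for monotonicity. Put $k=\lceil\sqrt n\rceil$ and $y_0=\sum_{o\in\mathbb O_1}o$. Let $x$ be any histogram of size $n$ with
$$\|y-ky_0\|_1\le\frac{k}{2C_0}. \tag{5}$$
We show that $r(x)=1$.

Suppose that some $b\ne1$ is a co-winner at $x$, and let $\tau$ transpose 1 and $b$. By Example 2, $x-\tau x\in\Lambda_{1b}$. Since $y_0-\tau y_0=v_{1b}$, we have
$$x-\tau x=kv_{1b}+e,\qquad e\in\Lambda_{1b},\quad\|e\|_1\le k/C_0 .$$
Lemma 2 gives $x+p_b=\tau x+p_1$. All coordinates of $x$ are $\Theta(n)$, so for large $n$ every intermediate vector is a histogram.

By neutrality, $1\in\bar r(\tau x)$. Applying monotonicity first to 1 and then to $b$ gives
$$1\in\bar r(\tau x+p_1)=\bar r(x+p_b)\subseteq\bar r(x).$$
So 1 is a co-winner at $x$ in every case, and the tie-breaking selects it.

The winner is therefore constant on the ball (5). By Lemma 1(b), the concentric ball of half the radius has IC probability $\Omega(1)$. Starting there, $B\le k/(8C_0)$ vote changes cannot leave the ball (5). $\square$
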